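\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{The Cost of Bayesian Incentive Compatibility in Large Binary Elections with Correlated Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without money, efficient collective decisions are defeated by the incentive to exaggerate preference intensities, whatever the correlation of types. We ask how the size of the resulting loss depends on that correlation. There are two alternatives, and the types of $n$ agents are i.i.d.\ given a state, in a smooth finite-dimensional model in which either alternative may be the better one. When types fall into finitely many classes with state-dependent shares, the least per-capita utilitarian loss of a Bayesian incentive compatible rule has one of three orders: $1$, $1/\sqrt{n\log n}$, or $1/n$. The order depends on whether some profitable pattern of misreports looks like a change of state everywhere, only where the alternatives are tied, or not even there. We find the leading constants outside a borderline case. The lower bounds hold without the restriction to finitely many classes.
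\end{abstract}

\section{Introduction}

\citet{KK} prove that, without transfers and under any prior with a full-support density, only dictatorships are both ex ante Pareto efficient and Bayesian incentive compatible. The reason is that a utilitarian rule rewards exaggeration, however types are correlated. Yet correlation gives the designer a defense. If the types of many agents depend on a common state, she can compare the distribution of reports with the distributions that the possible states would produce. We ask how much this defense is worth in a large society.

We study two alternatives and types that are conditionally i.i.d.\ in a smooth finite-dimensional model (Assumption~\ref{as:smooth}). Let $L_n$ be the least per-capita utilitarian loss of an incentive compatible rule for $n$ agents. Call a pattern of misreports \emph{profitable} if it pays against the utilitarian rule, and \emph{undetectable} at a state if its first-order effect on the reports, signed by the side the agents are on, is that of a change of state. Suppose that types fall into finitely many classes whose shares depend on the state (Assumption~\ref{as:class}). Then there are exactly three possibilities. If some profitable pattern is undetectable at all states, $L_n$ has a positive limit. If none is, but one is undetectable at all states where the alternatives are tied in welfare, $L_n$ has order $1/\sqrt{n\log n}$. Otherwise $L_n$ has order $1/n$. We give the leading constant in each case, except on the border between the first case and the others. The three lower bounds need only Assumption~\ref{as:smooth}.

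The impossibility can therefore survive any increase in population. It does so when the class shares vary freely and two classes on the same side differ in mean intensity. By contrast, if the state is one-dimensional and the vote share has positive slope in mean welfare, a qualified majority rule attains $L_n$ up to a factor $1+o(1)$.

The proof adds the incentive constraints and integrates by parts in the state. This separates each pattern of misreports into a part that cannot be detected and a residual that can. In the middle case we provide incentives by overturning a landslide when a test on the residual fails. The logarithm comes from the Gaussian tail of that test.

\subsection{Related literature}

\citet{KK} extend impossibility results of \citet{BP} and \citet{EMMS}, and leave the size of the loss open. For two alternatives and independent types, \citet{AK} show that the second-best rules are weighted majority rules. \citet{ST} show that correlation can allow an incentive compatible rule to beat majority rule. \citet{LP} show that referenda approximate efficient public good mechanisms in large populations, also with a common value component. Our Corollary~\ref{cor:one} makes a finer comparison, between the vanishing losses themselves. We know of no earlier classification of the order of the second-best loss under correlation.

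Several results suggest that correlation and large numbers should remove incentive problems. \citet{CM} use transfers, and \citet{MP} study exchange economies. Without transfers, \citet{GMP} elicit the information of many agents at small cost when there are finitely many states, and \citet{NP} approximate voting rules by truthful random ones under conditions on beliefs. In our model the state has a density across the welfare tie, so the gain from a lie has order $1/n$, and such approximations can fail. \citet{FP} find that additional aggregate uncertainty can prevent a given voting rule from aggregating information. Our lower bounds apply to all mechanisms.

Several tools are borrowed. The duality between incentives and undetectable deviations appears in \citet{Rahman}. The integration by parts is the one behind the van Trees inequality \citep{GL}. Punishment in the tail of a test goes back to \citet{Mirrlees}, the logarithmic efficiency of tail events is expressed by an inequality of \citet{Talagrand}, and related rate calculations for repeated games are in \citet{SW}. The logarithmic score in Lemma~\ref{lem:smooth} follows an idea of \citet{Prelec}.

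\section{The theorems}

There are $n$ agents and two alternatives, $a$ and $b$. Agent $i$ privately observes his type $U_i=(U_i^a,U_i^b)\in T:=[0,1]^2$, which lists his payoffs. Let $D(u):=u^a-u^b$. The \emph{side} of a type is $s(u):=1$ if $D(u)\ge0$, and $s(u):=-1$ otherwise. Smooth means $C^\infty$.

\begin{as}\label{as:smooth}
Given a state $\theta=(w,\eta)\in\R\times\R^{d-1}$, $d\geq1$, types are i.i.d.\ with density $p_\theta$. The following objects do not depend on $n$.
\begin{itemize}
\item[(i)] The state has a density $\rho\in C^2(\R^d)$. The set $\{\rho>0\}$ is the interior of a compact convex set $\Theta$, and it meets $\{w=0\}$.
\item[(ii)] The map $\theta\mapsto p_\theta\in L^\infty(T)$ is smooth near $\Theta$, with values bounded away from zero. On $\Theta$ it is one-to-one and has nonsingular Fisher information.
\item[(iii)] The first coordinate of the state is the mean net payoff: $\int Dp_\theta=w$.
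\end{itemize}
\end{as}

The type profile $U$ then has a full-support density, as \citet{KK} require. We write $\E_\theta$ and $\PP_\theta$ when conditioning on the state. The \emph{tie states} form the set $\Theta_0:=\Theta\cap\{w=0\}$. It is the support of the measure $d\beta:=\rho(0,\eta)\,d\eta$, which for $d=1$ is the mass $\rho(0)$ at $0$.

A \emph{social choice function} (SCF) is a Borel map $f:T^n\to[0,1]$, giving the probability of $a$. It is \emph{Bayesian incentive compatible} (BIC) if
\[
s(u)\,\E\big[f(u',U_{-i})-f(u,U_{-i})\,\big|\,U_i=u\big]\le0
\]
for all $i$, almost all $u$ and all $u'$. With $\bar D:=\frac1n\sum_iD(U_i)$ and $y_+:=\max\{y,0\}$, put
\[
L(f):=\E[\bar D_+-f(U)\bar D],\qquad L_n:=\inf\{L(f): f\text{ is BIC}\}.
\]
Averaging over permutations shows that anonymous SCFs suffice in the infimum. Replacing an anonymous $f$ by the utilitarian rule raises every agent's expected payoff by $L(f)$. So $L_n$ measures the Pareto improvement that an anonymous society must forgo.

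A \emph{plan} is a bounded Borel function $q:T^2\to[0,\infty)$, where $q(u,u')$ is the rate at which type $u$ reports $u'$. Its \emph{footprint} is
\[
V_q(\theta,u):=\int q(u',u)s(u')p_\theta(u')\,du'-s(u)p_\theta(u)\int q(u,u')\,du'.
\]
This is the change in the density of reports, with the moves of $b$-supporters counted negatively because they want $f$ to fall. Regress it on the score:
\begin{equation}\label{eq:reg}
V_q/p_\theta=\xi_q(\theta)\cdot\nabla_\theta\log p_\theta+z_q(\theta,\cdot),\qquad \E_\theta[z_q\nabla_\theta\log p_\theta]=0.
\end{equation}
Both $\xi_q$ and $z_q$ are smooth in $\theta$, and $\E_\theta z_q=0$. Define
\[
\Delta_q(\theta):=(\E_\theta z_q^2)^{1/2},\qquad
J_q(\theta):=\frac{\dv(\rho\xi_q)}{\rho},\qquad
G(q):=\int_{\Theta_0}\int_T DV_q\,du\,d\beta,
\]
with $J_q$ defined on $\inte\Theta$. The plan is \emph{undetectable} if $\Delta_q=0$ on $\Theta$, and \emph{undetectable at ties} if $\Delta_q=0$ on $\Theta_0$. It is \emph{profitable} if $G(q)>0$. As (\ref{eq:gain}) below shows, $G(q)$ is the limiting total gain from the plan under the utilitarian rule, measured in the probability of the deviator's preferred alternative. Taking suprema over plans, set
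\begin{align*}
\ell&:=\sup\big\{\E w_+-\E(w+J_q)_+ : q\text{ is undetectable}\big\},\\
\kappa&:=\sup\big\{G(q):\Delta_q\le|w|\text{ on }\Theta\big\},\\
\gamma&:=\sup\Big\{G(q)-\tfrac12\int_{\Theta_0}\Delta_q^2\,d\beta\Big\}.
\end{align*}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:smooth},
\[
\liminf L_n\ge\ell,\qquad \liminf\sqrt{n\log n}\,L_n\ge\kappa,\qquad\liminf nL_n\ge\gamma>0.
\]
Moreover, $\ell>0$ if and only if some profitable plan is undetectable, and $\kappa>0$ if and only if some profitable plan is undetectable at ties.
\end{theorem}

For the matching upper bounds we assume that the state acts through the shares of finitely many classes.

\begin{as}\label{as:class}
There is a Borel partition of $T$ into classes $C_1,\dots,C_k$, with $s\equiv s_j$ on $C_j$, such that $p_\theta=\sum_jx_j(\theta)g_j$, where $g_j$ is a fixed density on $C_j$. If $j\ne l$ and $s_j=s_l$, then $x_j/x_l$ is not constant on $\Theta$.
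\end{as}

The last sentence loses no generality, since classes that violate it can be merged. A \emph{class plan} has the form $q(u,u')=q_{jl}g_l(u')$ on $C_j\times C_l$, with $q_{jj}=0$. We identify it with a vector in $\R_+^{k(k-1)}$. We write $\asymp$ when the ratio of two sequences is eventually between positive constants.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:class}:
\begin{itemize}
\item[(i)] If some profitable plan is undetectable, then $L_n\to\ell>0$.
\item[(ii)] If no profitable plan is undetectable, but one is undetectable at ties, then $L_n\asymp1/\sqrt{n\log n}$.
\item[(iii)] If no profitable plan is undetectable at ties, then $L_n\asymp1/n$.
\end{itemize}
Suppose also that
\begin{equation}\label{eq:strict}
G(q)<0\quad\text{for every nonzero undetectable class plan }q.
\end{equation}
Then $\sqrt{n\log n}\,L_n\to\kappa$ in case (ii), and $nL_n\to\gamma$ in case (iii).
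\end{theorem}

In cases (ii) and (iii) the weak form of (\ref{eq:strict}) holds automatically. The condition excludes only undetectable class plans that exactly break even.

\section{Proof of the theorems}

We begin with an identity for the gain from a plan (Lemma~\ref{lem:id}) and a limit calculation near the tie states (Lemma~\ref{lem:local}). These give Theorem~\ref{thm:lower}. For Theorem~\ref{thm:main} we test the optimal Lagrange multipliers against three kinds of rules (Lemmas~\ref{lem:smooth}--\ref{lem:reverse}).

We use three standard facts. Let $S$ be a sum of $n$ i.i.d.\ centered variables, bounded in absolute value by $M$, with variance $\sigma^2$. The inequalities of Hoeffding and Bernstein bound $\PP\{|S|\ge y\}$ by $2e^{-y^2/(2nM^2)}$ and by $2e^{-y^2/(2n\sigma^2+2My/3)}$. For a fixed distribution with $\sigma>0$ and fixed $y>0$,
\begin{equation}\label{eq:md}
\PP\{S\ge y\sqrt{n\log n}\}=n^{-y^2/(2\sigma^2)+o(1)}
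\end{equation}
\citep[Theorem 3.7.1]{DZ}.

Throughout, $t_n:=1/\sqrt{n\log n}$, and $C,c$ are positive constants that may change from line to line. For functions of $(\theta,u)$, let $\langle y,y'\rangle:=\int_{\Theta_0}\E_\theta[yy']\,d\beta$ and $\|y\|^2:=\langle y,y\rangle$. Thus $\|z_q\|=0$ exactly when $q$ is undetectable at ties. The objects $V_q,\xi_q,z_q,J_q,G(q)$ are linear in $q$, and we also use them for \emph{signed} plans, which may take negative values.

The function $\rho J_q=\dv(\rho\xi_q)$, extended by zero outside $\inte\Theta$, is bounded and Lipschitz on $\R^d$. Convexity of $\Theta$ gives $\operatorname{dist}(\theta,\Theta_0)\le C|w|$ on $\Theta$: join $\theta$ to a fixed state on the other side of $\{w=0\}$. Hence
\begin{equation}\label{eq:lip}
\|z_q\|=0\quad\Longrightarrow\quad |z_q(\theta,\cdot)|\le C|w|\ \text{ a.e., for all }\theta\in\Theta.
\end{equation}

\subsection{Lower bounds}

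Put $S_q:=\sum_iz_q(\theta,U_i)$ and $Z_q:=S_q-J_q(\theta)$.

\begin{lem}\label{lem:id}
For every SCF $f$ and signed plan $q$,
\begin{gather}
\sum_i\E\Big[s(U_i)\int q(U_i,u')\big(f(u',U_{-i})-f(U)\big)\,du'\Big]=\E[fZ_q],\label{eq:id}\\
G(q)=\langle D,z_q\rangle-\E[J_q\one\{w>0\}].\label{eq:G}
\end{gather}
For every plan $q$,
\begin{equation}\label{eq:weak}
L_n\ge\E[\bar D_+-(\bar D-Z_q)_+].
\end{equation}
\end{lem}

\begin{proof}
Given $\theta$, the $i$th term on the left of (\ref{eq:id}) is $\E_\theta[f\,V_q(\theta,U_i)/p_\theta(U_i)]$. By (\ref{eq:reg}), these terms sum to $\xi_q\cdot\nabla_\theta\E_\theta f+\E_\theta[fS_q]$. Multiply by $\rho$ and integrate by parts to obtain (\ref{eq:id}).

Differentiating $\int Dp_\theta=w$ and using (\ref{eq:reg}) gives $\int DV_q=\xi_q^1+\E_\theta[Dz_q]$, where $\xi^1_q$ is the first coordinate. Also $\int_{\{w>0\}}\dv(\rho\xi_q)=-\int\xi_q^1\,d\beta$. This proves (\ref{eq:G}).

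If $f$ is BIC and $q\ge0$, then $\E[fZ_q]\le0$ by (\ref{eq:id}). So $L(f)\ge\E[\bar D_+-f(\bar D-Z_q)]$, and (\ref{eq:weak}) follows from $0\le f\le1$.
\end{proof}

An \emph{influence function} is a continuous map $\theta\mapsto y(\theta,\cdot)\in L^\infty(T)$ on $\Theta$ with $\E_\theta y=0$. A sequence $A_n$ of functions of $(\theta,U)$ is \emph{regular}, with influence $y$ and continuous \emph{drift} $\lambda:\Theta\to\R$, if, uniformly on $\Theta$,
\begin{gather*}
\PP_\theta\{|A_n|\ge\tau\}\le Ce^{-c\tau^2}\quad\text{for all $n$ and $\tau\ge0$},\\
A_n-n^{-1/2}\textstyle\sum_iy(\theta,U_i)-\lambda(\theta)\to0\quad\text{in $\PP_\theta$-probability}.
\end{gather*}
By Hoeffding's inequality, $n^{-1/2}\sum_iy(\theta,U_i)$ is regular. Suppose next that $h$ is bounded and vector-valued, $\phi$ is smooth, and $\phi(\E_\theta h)=w$ on $\Theta$. Hoeffding's inequality and Taylor's formula show that
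\begin{equation}\label{eq:delta}
\sqrt n\big(\phi(\tfrac1n\textstyle\sum_ih(U_i))-w\big)\text{ is regular, with influence }\nabla\phi(\E_\theta h)\cdot(h-\E_\theta h)
\end{equation}
and zero drift.

\begin{lem}\label{lem:local}
Let $A_n$ be regular with influence $y$ and drift $\lambda$. Put $f_n:=\one\{w+A_n/\sqrt n>0\}$ and $e_n:=f_n-\one\{w>0\}$. Then $\E_\theta|e_n|\le Ce^{-cnw^2}$. For every influence function $y'$ and signed plan $q$,
\begin{align*}
\E\big[e_n\textstyle\sum_iy'(\theta,U_i)\big]&\to\langle y,y'\rangle,&
n\E[e_nw]&\to-\tfrac12\|y\|^2-\tfrac12\textstyle\int\lambda^2d\beta,\\
\sqrt n\,\E[e_nJ_q]&\to\textstyle\int\lambda J_q\,d\beta,&
nL(f_n)&\to\tfrac12\|D-y\|^2+\tfrac12\textstyle\int\lambda^2d\beta.
\end{align*}
\end{lem}

\begin{proof}
If $e_n\ne0$, then $|A_n|\ge\sqrt n|w|$, which gives the first bound. In the three expectations involving $e_n$, substitute $w=\tau/\sqrt n$. They become integrals over $(\tau,\eta)$, with $\eta$ in a bounded set. By the first bound and Cauchy--Schwarz, the integrands are dominated by $C(1+|\tau|)e^{-c\tau^2}$.

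If $(0,\eta)\notin\inte\Theta$, the integrands tend to zero, because $\rho$ and $\rho J_q$ vanish there. Otherwise apply the Lindeberg theorem under the states $(\tau/\sqrt n,\eta)$. The pair $(A_n,n^{-1/2}\sum_iy')$ converges in law to a Gaussian pair $(A,A')$, with means $(\lambda,0)$ and the covariances of $(y,y')$ at $(0,\eta)$. For all but at most one $\tau$ we have $\PP\{A=-\tau\}=0$. By uniform integrability we may then replace $e_n$, in the limit, by $e(\tau):=\one\{\tau+A>0\}-\one\{\tau>0\}$. Since $\int e(\tau)\,d\tau=A$ and $\int\tau e(\tau)\,d\tau=-A^2/2$, dominated convergence gives the three limits.

Taking $y'=D-w$, we get $n\E[e_n\bar D]\to\langle y,D\rangle-\frac12\|y\|^2-\frac12\int\lambda^2d\beta$. For the utilitarian rule, which has $A_n=\sqrt n(\bar D-w)$, this limit is $\frac12\|D\|^2$. Subtraction gives the limit of $nL(f_n)$.
\end{proof}

Since $\E_\theta S_q=0$, equation (\ref{eq:G}) gives, in the notation of the lemma,
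\begin{equation}\label{eq:split}
\E[f_nZ_q]=G(q)-\langle D,z_q\rangle+\E[e_nS_q]-\E[e_nJ_q].
\end{equation}
In particular,
\begin{equation}\label{eq:gain}
\E[\one\{\bar D>0\}Z_q]\to G(q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The bound $\ell$.} If $q$ is undetectable, then $Z_q=-J_q$ almost surely. The right side of (\ref{eq:weak}) tends to $\E w_+-\E(w+J_q)_+$, which proves the bound. The function $t\mapsto\E w_+-\E(w+tJ_q)_+$ is concave and vanishes at $0$. By (\ref{eq:G}), its derivative there is $G(q)$. So it is positive for small $t>0$ if $q$ is profitable, and in any case
\begin{equation}\label{eq:conc}
\E w_+-\E(w+J_q)_+\le G(q)\qquad\text{for undetectable }q.
\end{equation}
This proves the criterion for $\ell>0$.

\emph{The bound $\kappa$.} Let $\Delta_q\le|w|$. Fix $\alpha\in(0,1)$, and put $\varepsilon:=(1-\alpha)/3$ and $t:=\alpha t_n$. Apply (\ref{eq:weak}) to $tq$, and use $x_+-(x-y)_+\ge y\one\{x>0\}-(|y|-|x|)_+$. With (\ref{eq:gain}), this gives
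\[
L_n\ge t\,(G(q)+o(1))-\E(t|Z_q|-|\bar D|)_+.
\]
It suffices to show that the last term is $o(t_n)$ and then let $\alpha\to1$. We have
\[
(t|Z_q|-|\bar D|)_+\le\big(t|S_q|-(\alpha+\varepsilon)|w|\big)_++\big(t|J_q|-\varepsilon|w|\big)_++\big(|\bar D-w|-\varepsilon|w|\big)_+.
\]
The second term has expectation $o(t)$ by dominated convergence. By Hoeffding's inequality, the third has conditional expectation at most $Cn^{-1/2}e^{-cnw^2}$, and so has expectation $O(1/n)$.

For $w\ne0$, the first term is at most $(t_n|S_q/w|-y_0)_+$, where $y_0:=1+\varepsilon/\alpha>1$. The summands of $S_q/w$ have variance at most $1$, and they are uniformly bounded by (\ref{eq:lip}). For large $n$ and all $y\ge y_0$, Bernstein's inequality gives
\[
\PP_\theta\{t_n|S_q/w|\ge y\}\le2\exp\Big(-\frac{y\log n}{2}\cdot\frac{y}{1+Cy\sqrt{\log n/n}}\Big)\le2n^{-y/2}.
\]
The integral of this bound over $y\geq y_0$ is $O(n^{-y_0/2})=o(t_n)$, as required. The criterion for $\kappa>0$ follows from (\ref{eq:lip}) by scaling the plan.

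\emph{The bound $\gamma$.} Apply (\ref{eq:weak}) to $q/n$, and put $Y:=\bar D-S_q/n$. Then
\[
nL_n\ge n\E[\bar D_+-w_+]-n\E[Y_+-w_+]-n\E[(Y+J_q/n)_+-Y_+].
\]
The last expectation, multiplied by $n$, tends to $\E[J_q\one\{w>0\}]$ by dominated convergence. Use Lemma~\ref{lem:local} with $A_n=\sqrt n(Y-w)$. Since $\E_\theta Y=w$,
\[
n\E[Y_+-w_+]=n\E[e_nY]\to\tfrac12\|D-z_q\|^2.
\]
The case $q=0$ gives $n\E[\bar D_+-w_+]\to\frac12\|D\|^2$. By (\ref{eq:G}), $\liminf nL_n\ge G(q)-\frac12\|z_q\|^2$.

Finally,
\[
G(q)=\int_{\Theta_0}\iint q(u,u')\,s(u)\big(D(u')-D(u)\big)\,p_\theta(u)\,du\,du'\,d\beta.
\]
So the exaggeration plan $\one\{s(u)(D(u')-D(u))>0\}$ is profitable. A small multiple of it shows that $\gamma>0$.
\end{proof}

\subsection{Upper bounds}

Now impose Assumption~\ref{as:class}. Let $x=(x_j)_j$ be the vector of class shares, $\hat x$ the vector of empirical class shares, and $\mu_j:=\int Dg_j$. Then $\mu\cdot x(\theta)=w$. The footprint of a signed class plan is $\sum_jv_q(x(\theta))_j\,g_j$, where
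\[
v_q(x):=\sum_{j\ne l}q_{jl}s_jx_j(\mathbf e_l-\mathbf e_j)
\]
and the $\mathbf e_j$ are the unit vectors. The score and $z_q$ are constant on classes. Regarding $z_q(\theta)$ as a vector in $\R^k$, we have
\begin{equation}\label{eq:orth}
z_q\cdot x=0,\qquad z_q\cdot\partial_\theta x=0,\qquad z_q\cdot v_q(x)=\Delta_q^2.
\end{equation}
The functions $z_q$ form a finite-dimensional space, with norm $\bar\Delta_q:=\max_\Theta\Delta_q$.

The map $x$ embeds a neighborhood of $\Theta$ in $\R^k$. So there is a smooth $\hat\theta:\R^k\to\R^d$ with $\hat\theta(x(\theta))=\theta$ near $\Theta$. Extend $z_q$ smoothly to $\R^d$, and define the test statistic $H_q(y):=z_q(\hat\theta(y))\cdot y$. The first two identities in (\ref{eq:orth}) imply $x\cdot\partial_\theta z_q=0$. Therefore
\begin{equation}\label{eq:H}
H_q(x(\theta))=0,\qquad\nabla H_q(x(\theta))=z_q(\theta)\qquad(\theta\in\Theta).
\end{equation}

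We also need the plan $q^*$ of exaggeration within classes. It equals $\big(s_j(D(u')-D(u))\big)_+\,g_j(u')$ on $C_j\times C_j$, and zero elsewhere. Its footprint is $p_\theta z_*$, where $z_*:=D-\mu_j$ on $C_j$. The function $z_*$ is orthogonal to every function that is constant on classes. Hence $z_{q^*}=z_*$ and $G(q^*)=\|z_*\|^2$. Using $q^*+q$ in the definition of $\gamma$ gives
\begin{equation}\label{eq:gamma}
\tfrac12\|z_*\|^2+G(q)-\tfrac12\|z_q\|^2\le\gamma\qquad\text{for every class plan }q.
\end{equation}

A \emph{class rule} is an SCF of the form $f=F(\hat x)$. An agent's belief depends only on his class. By (\ref{eq:id}), a class rule is therefore BIC if and only if $\E[fZ_q]\le0$ for all class plans $q$. Minimizing $L$ over BIC class rules is a finite linear program, which is feasible and bounded. By linear programming duality, its value is the maximum over class plans of
\[
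\Lambda_n(q):=\min\{L(f)+\E[fZ_q]:f\text{ is a class rule}\}.
\]
Fix a maximizer $q_n$. Then
\begin{equation}\label{eq:dual}
0\le L_n\le\Lambda_n(q_n).
\end{equation}
Any class rule, whether BIC or not, can now be used to bound $\Lambda_n(q_n)$.

\begin{lem}\label{lem:smooth}
The sequence $(q_n)$ is bounded. If $q_n\to q$ along a subsequence, then $q$ is undetectable, and $\limsup\Lambda_n(q_n)\le\E w_+-\E(w+J_q)_+$ along that subsequence.
\end{lem}

\begin{proof}
Let $F$ be smooth, with values in $[0,1]$ on the simplex, and let $f=F(\hat x)$. One misreport moves $\hat x$ by $(\mathbf e_l-\mathbf e_j)/n$. By (\ref{eq:id}), Taylor's formula and the law of large numbers,
\begin{equation}\label{eq:F}
L(f)+\E[fZ_q]=\E[w_+-wF(x)]+\E[v_q(x)\cdot\nabla F(x)]+o(1+|q|),
\end{equation}
uniformly in the class plan $q$.

First take $F(y)=\frac12+\varepsilon\sum_js_j\phi_j(y_j)$, where $\phi_j$ is smooth and $\phi_j'(y)=K+\log(y/\E x_j)$ on the range of $x_j$. Choose $K$ large enough that these derivatives are positive, and then $\varepsilon>0$ small. The coefficient of $q_{jl}$ in $\E[v_q\cdot\nabla F]$ is $\varepsilon\E[x_j(s_js_l\phi_l'(x_l)-\phi_j'(x_j))]$. It is negative if $s_j\ne s_l$. If $s_j=s_l$, it equals
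\[
\varepsilon\,\E\Big[x_j\log\frac{x_l/\E x_l}{x_j/\E x_j}\Big],
\]
which is negative by Jensen's inequality, since $x_l/x_j$ is not constant. Thus $\Lambda_n(q)\le C-c|q|$ for large $n$. By (\ref{eq:dual}), $(q_n)$ is bounded.

Let $q_n\to q$, and take $F=\frac12(1-\sin(KH_q))$. By (\ref{eq:orth}), (\ref{eq:H}), (\ref{eq:dual}) and (\ref{eq:F}), we have $0\le1-\frac K2\E\Delta_q^2$ for every $K$. Hence $q$ is undetectable, and $v_q(x)=(\partial_\theta x)\xi_q$.

Finally take $F=\phi\circ\hat\theta$, with $\phi:\R^d\to[0,1]$ smooth. Then $\E[v_q\cdot\nabla F]=\E[\xi_q\cdot\nabla\phi]=-\E[J_q\phi]$. So $\limsup\Lambda_n(q_n)\le\E[w_+-(w+J_q)\phi]$. Let $\phi$ approach $\one\{w+J_q>0\}$ almost everywhere on $\Theta$.
\end{proof}

The next lemma uses rules that distort only close decisions.

\begin{lem}\label{lem:threshold}
For every signed class plan $r$ there is a constant $C$ such that, for every $\delta>0$ and all large $n$,
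\[
\Lambda_n(q_n)\le G(q_n)-\langle z_r,z_{q_n}\rangle+\delta\|z_{q_n}\|+\frac{\|z_*\|^2+\|z_r\|^2+\delta}{2n}+C\Big(\frac{\bar\Delta_{q_n}}{\sqrt n}+\frac{|q_n|}n\Big).
\]
\end{lem}

\begin{proof}
For smooth $\lambda:\R^d\to[-1,1]$, consider the class rule
\[
f_n:=\one\big\{\mu\cdot\hat x-H_r(\hat x)+\lambda(\hat\theta(\hat x))/\sqrt n>0\big\}.
\]
By (\ref{eq:delta}) and (\ref{eq:H}), Lemma~\ref{lem:local} applies with influence $y=D-w-z_*-z_r$ and drift $\lambda$. The constants in its tail bound can be chosen independently of $\lambda$. We obtain
\begin{equation}\label{eq:lossr}
2nL(f_n)\to\|z_*\|^2+\|z_r\|^2+\textstyle\int\lambda^2d\beta.
\end{equation}

We now estimate the last two terms of (\ref{eq:split}), uniformly over signed class plans $q$. The difference $\E[e_nS_q]-\langle y,z_q\rangle$ is a linear functional of $z_q$ that tends to zero. On the subspace $\{\|z_q\|=0\}$ it is $O(n^{-1/2})$. Indeed, (\ref{eq:lip}) and Cauchy--Schwarz give there $|\E_\theta[e_nS_q]|\le C\sqrt n|w|e^{-cnw^2}$. On a complementary subspace, $\|\cdot\|$ is a norm. Hence
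\begin{equation}\label{eq:eS}
\E[e_nS_q]=\langle y,z_q\rangle+o(\|z_q\|)+O(\bar\Delta_q/\sqrt n).
\end{equation}
Similarly, put $[q]:=\int|J_q|\,d\beta$. If $[q]=0$, the Lipschitz function $\rho J_q$ vanishes on $\{w=0\}$. Then $|\rho J_q|\le C|w|$, so $\E[e_nJ_q]=O(1/n)$. The same decomposition gives
\begin{equation}\label{eq:eJ}
\sqrt n\,\E[e_nJ_q]=\textstyle\int\lambda J_q\,d\beta+o([q])+O(|q|/\sqrt n).
\end{equation}
The constants in the two $O$-terms do not depend on $\lambda$.

It suffices to show that every subsequence has a further subsequence on which the asserted inequality holds. If $[q_n]=0$ infinitely often, keep those terms and take $\lambda=0$. Otherwise we may assume that $J_{q_n}/[q_n]$ converges in $L^1(\beta)$ to some $J\ne0$, because these functions lie in a finite-dimensional space. Choose $\lambda$ with $\int\lambda J\,d\beta>0$ and $\int\lambda^2d\beta<\delta$. In both cases, (\ref{eq:eJ}) gives $\E[e_nJ_{q_n}]\ge-C|q_n|/n$ eventually. Combine this with (\ref{eq:split}), (\ref{eq:lossr}) and (\ref{eq:eS}), noting that $\langle D-y,z_q\rangle=\langle z_r,z_q\rangle$.
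\end{proof}

We will use the following consequence of Farkas' lemma. Let $P$ be a linear map from signed class plans to a finite-dimensional normed space. If $G(q)\le0$ for all class plans with $Pq=0$, then $G(q)\le C|Pq|$ for all class plans. Thus every class plan satisfies
\begin{align}
G(q)&\le C\bar\Delta_q&&\text{in cases (ii) and (iii) of Theorem~\ref{thm:main}},\label{eq:far1}\\
G(q)&\le C_0\|z_q\|&&\text{in case (iii), for some constant $C_0\geq0$}.\label{eq:far2}
\end{align}
The last lemma uses rules that overturn a landslide.

\begin{lem}\label{lem:reverse}
In cases (ii) and (iii), $\bar\Delta_{q_n}=O(t_n)$. If also $q_n\to0$, then every limit point $z_q$ of $z_{q_n}/t_n$ satisfies $\Delta_q\le|w|$ on $\Theta$.
\end{lem}

\begin{proof}
Put $m_n:=\max\{t_n,\bar\Delta_{q_n}\}$. Every subsequence has a further subsequence on which
\[
q_n\to q_\infty,\qquad t_n/m_n\to\chi\in[0,1],\qquad z_{q_n}/m_n\to z_r,
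\]
where $r$ is a signed class plan. We show that for such a subsequence
\begin{equation}\label{eq:claim}
\Delta_r\le\chi\,(|w|+|J_{q_\infty}|)\quad\text{on }\inte\Theta.
\end{equation}
This implies both assertions. If $\bar\Delta_{q_n}/t_n\to\infty$ along a subsequence, then $\chi=0$ and $\bar\Delta_r=1$, contrary to (\ref{eq:claim}). So $\chi>0$ and $z_{q_n}/t_n\to z_r/\chi$, and the second assertion is (\ref{eq:claim}) with $q_\infty=0$.

Suppose that (\ref{eq:claim}) fails. By continuity, there are $\theta^\circ\in\inte\Theta$ with $w^\circ\ne0$, and numbers $\alpha_1,\alpha_2,\alpha_3$, such that
\[
\chi\,(|w^\circ|+|J_{q_\infty}(\theta^\circ)|)<\alpha_1<\alpha_2<\alpha_3<\Delta_r(\theta^\circ).
\]
Let $\sigma$ be the sign of $w^\circ$. Choose an open ball $O$ around $x(\theta^\circ)$ such that every $y$ in its closure satisfies
\[
\sigma\mu\cdot y>0,\qquad\hat\theta(y)\in\inte\Theta,\qquad\chi\,\big(|\mu\cdot y|+|J_{q_\infty}(\hat\theta(y))|\big)<\alpha_1.
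\]
Put $\varepsilon_n:=\sqrt{\log n/n}=1/(nt_n)$, and define
\[
R_n:=\{\hat x\in O,\ \sigma H_r(\hat x)\ge\alpha_2\varepsilon_n\},\qquad f^0:=\one\{\mu\cdot\hat x>0\},\qquad f:=f^0-\sigma\one_{R_n}.
\]
The class rule $f$ reverses the decision of $f^0$ on $R_n$.

The rule $f^0$ is the rule in the proof of Lemma~\ref{lem:threshold} with both corrections equal to zero. So (\ref{eq:split}) and (\ref{eq:lossr})--(\ref{eq:far1}) give $L(f^0)+\E[f^0Z_{q_n}]\le C(m_n+n^{-1/2})$. Since $\E[\bar D\mid\theta,\hat x]=\mu\cdot\hat x$, using $f$ in (\ref{eq:dual}) yields
\begin{equation}\label{eq:rev}
0\le\frac{t_n}{m_n}\Lambda_n(q_n)\le\frac C{\sqrt n}+\E\Big[\one_{R_n}\,\sigma\Big(\frac{t_n}{m_n}(\mu\cdot\hat x+J_{q_n})-\frac{z_{q_n}\cdot\hat x}{m_n\varepsilon_n}\Big)\Big].
\end{equation}

Let $\Omega_n:=\{|\hat x-x(\theta)|\le K\varepsilon_n\}$. For $K$ large, Hoeffding's inequality gives $\PP_\theta(\Omega_n^c)\le Cn^{-2}$ for all $\theta$. As $\E|J_{q_n}|$ is bounded, $\Omega_n^c$ contributes $O(n^{-3/2})$ to (\ref{eq:rev}). On $\Omega_n$, (\ref{eq:orth}) and (\ref{eq:H}) give, uniformly,
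\begin{equation}\label{eq:taylor}
\frac{z_{q_n}\cdot\hat x}{m_n\varepsilon_n}=\frac{z_r\cdot\hat x}{\varepsilon_n}+o(1)=\frac{H_r(\hat x)}{\varepsilon_n}+o(1),\qquad\hat\theta(\hat x)=\theta+o(1).
\end{equation}
So on $R_n\cap\Omega_n$ the integrand in (\ref{eq:rev}) is at most $\alpha_1-\alpha_2+o(1)$. It follows that $\sqrt n\,\PP(R_n\cap\Omega_n)$ is bounded.

On the other hand, the states with $x(\theta)\in O$ and $\Delta_r(\theta)>\alpha_3$ have positive probability. For each of them and for large $n$, (\ref{eq:taylor}) and (\ref{eq:md}) give
\[
\PP_\theta(R_n\cap\Omega_n)\ge\PP_\theta\{\sigma z_r\cdot\hat x\ge\alpha_3\varepsilon_n\}-Cn^{-2}=n^{-\alpha_3^2/(2\Delta_r(\theta)^2)+o(1)}.
\]
The limiting exponent exceeds $-1/2$. By Fatou's lemma, $\sqrt n\,\PP(R_n\cap\Omega_n)\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All the lower bounds are in Theorem~\ref{thm:lower}. Lemma~\ref{lem:smooth} and (\ref{eq:dual}) give $\limsup L_n\le\ell$, which proves (i).

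\emph{Orders.} In cases (ii) and (iii), Lemma~\ref{lem:reverse} gives $\bar\Delta_{q_n}=O(t_n)$. Hence $\|z_{q_n}\|=O(t_n)$ and $\bar\Delta_{q_n}/\sqrt n=o(1/n)$. Lemma~\ref{lem:threshold} with $r=0$ then gives
\begin{equation}\label{eq:mid}
0\le L_n\le G(q_n)+o(t_n).
\end{equation}
By (\ref{eq:far1}), $L_n=O(t_n)$. This proves (ii).

In case (iii), take any subsequence. After passing to a further one, we may assume that $\|z_{q_n}\|=0$ throughout, or that $z_{q_n}/\|z_{q_n}\|$ converges in $\|\cdot\|$. In the first case take $r=0$. In the second, take $r$ such that $z_r$ is $C_0+1$ times the limit. Lemma~\ref{lem:threshold} with $\delta=1/4$, together with (\ref{eq:far2}), gives
\[
0\le L_n\le-\tfrac12\|z_{q_n}\|+O(1/n).
\]
So $L_n=O(1/n)$ and $\|z_{q_n}\|=O(1/n)$ along the whole sequence. This proves (iii).

\emph{Constants.} Assume (\ref{eq:strict}). By Lemma~\ref{lem:smooth}, (\ref{eq:dual}) and (\ref{eq:conc}), every limit point $q$ of $(q_n)$ is undetectable and has $G(q)\ge0$. Hence $q_n\to0$.

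The pairs $(z_{q_n},G(q_n))/t_n$ are bounded, by Lemma~\ref{lem:reverse}, (\ref{eq:far1}) and (\ref{eq:mid}). They lie in the cone $\{(z_q,G(q)):q\text{ is a class plan}\}$, which is finitely generated and therefore closed. So each limit point is $(z_q,G(q))$ for a class plan $q$, and $\Delta_q\le|w|$ by Lemma~\ref{lem:reverse}. Now (\ref{eq:mid}) gives $\limsup L_n/t_n\le\kappa$.

In case (iii), every subsequence has a further one on which $z_{nq_n}$ converges in $\|\cdot\|$ to some $z_r$. Apply Lemma~\ref{lem:threshold} with this $r$ and arbitrarily small $\delta$. Since $q_n\to0$,
\[
nL_n\le\tfrac12\|z_*\|^2+G(nq_n)-\tfrac12\|z_{nq_n}\|^2+o(1).
\]
By (\ref{eq:gamma}), $\limsup nL_n\le\gamma$.
\end{proof}

\section{Interpretation of the theorems in terms of referenda}

Suppose that the organizer of a referendum is uncertain about the number of supporters and, separately, about how many of them feel strongly. A little exaggeration then resembles a slightly more passionate electorate, and collecting more ballots does not help to tell the two apart.

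\begin{cor}\label{cor:full}
Under Assumptions~\ref{as:smooth} and~\ref{as:class}, suppose that $d=k-1$ and that two classes on the same side have different means $\mu_j$. Then $L_n\to\ell>0$.
\end{cor}

\begin{proof}
The $k-1$ scores span all centered functions that are constant on classes. So every class plan is undetectable. The plan in which the milder of the two classes imitates the stronger is profitable.
\end{proof}

Here the matrix $(\E[x_jx_l])_{j,l}$ is nonsingular, so the beliefs of the classes are linearly independent, as in the rank condition of \citet{CM}. Even so, in all large societies every anonymous BIC rule is Pareto dominated by a margin that does not shrink with $n$.

When the state is just $w$, the relevant quantity is the vote share $\nu(w):=\PP_w\{D\ge0\}$. The next result does not need Assumption~\ref{as:class}.

\begin{cor}\label{cor:one}
Let Assumption~\ref{as:smooth} hold with $d=1$.
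\begin{itemize}
\item[(i)] If $\nu'(0)\le0$, then $\liminf\sqrt{n\log n}\,L_n\geq\kappa>0$.
\item[(ii)] If $\nu'>0$ on $\Theta$, then
\[
nL_n\to\gamma=\frac{\rho(0)}2\operatorname{Var}_{0}\Big(D-\frac{\one\{D\ge0\}}{\nu'(0)}\Big),
\]
where the variance is taken under $p_0$. The qualified majority rule that chooses $a$ when its share of the votes exceeds $\nu(0)$ has loss $(1+o(1))L_n$.
\end{itemize}
\end{cor}

\begin{proof}
We first show that every bounded $V$ with $\int V=0$ and $\int_{\{s=1\}}V\le0$ is the footprint of a plan at $w=0$. The footprint of $\one\{s(u)=1,s(u')=-1\}$ has negative integral over $\{s=1\}$. After subtracting a nonnegative multiple of it, we may assume that $V$ integrates to zero on each side. On each side put $h:=sV$ and
\[
q(u,u'):=\frac{(-h(u))_+\,h(u')_+}{p_0(u)\int h_+},
\]
where the integral is over that side. Put $q:=0$ if this integral vanishes, and also across sides. Then $V_q(0,\cdot)=V$.

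(i) Take $V=\partial_wp_w|_{w=0}$. The resulting plan is undetectable at ties, and $G(q)=\rho(0)>0$.

(ii) At $w=0$, put $y:=(\one\{D\ge0\}-\nu(0))/\nu'(0)$ and $z:=D-y$, and let $\zeta$ be the score. Since $\E_0[D\zeta]=\E_0[y\zeta]=1$, we have $\E_0[z\zeta]=0$. The function $V:=(z-\E_0[zy]\,\zeta)p_0$ satisfies $\int V=\int yV=0$. It is therefore the footprint of a plan $q$, with $z_q=z$ at $w=0$ and $G(q)=\rho(0)\int zV=\|z\|^2$. Hence $\gamma\ge\frac12\|z\|^2$.

The qualified majority rule is strategy-proof, and so BIC. Apply (\ref{eq:delta}) with $h=\one\{D\ge0\}$ and with $\phi$ a smooth strictly increasing extension of $\nu^{-1}$. By Lemma~\ref{lem:local}, $n$ times the loss of this rule tends to $\frac12\|z\|^2$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

Thus, in the setting of part (ii), cardinal ballots can remove only a vanishing fraction of the loss of a referendum. The following example shows that all three orders occur with the same three classes.

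\begin{ex}
Take the classes $\{0\le D<\frac12\}$, $\{D\ge\frac12\}$ and $\{D<0\}$. Give them densities that are bounded above and away from zero, with means $\frac14$, $\frac34$ and $-\frac12$. In terms of $w$ and the vote share $\nu$,
\[
x=\big(\tfrac52\nu-2w-1,\ \ 2w+1-\tfrac32\nu,\ \ 1-\nu\big).
\]
In each case below, let $\rho$ satisfy Assumption~\ref{as:smooth}(i).

(a) If the state $(w,\nu)$ ranges over a small disc around $(0,\frac12)$, then $L_n\to\ell>0$ by Corollary~\ref{cor:full}.

(b) If $\nu=\frac12-\sin w$ with $|w|\le\frac1{20}$, then $\sqrt{n\log n}\,L_n\to\kappa\in(0,\infty)$. By Corollary~\ref{cor:one}(i) and Theorem~\ref{thm:main}, it suffices to check that the only undetectable class plan is zero. That gives (\ref{eq:strict}), and it excludes case (i) by Lemma~\ref{lem:smooth}. In the coordinates $(w,\nu)$, the field $v_q$ is a pair $(P,Q)$ of affine functions. The plan is undetectable when this field is tangent to the curve, that is, when
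\[
Q(w,\tfrac12-\sin w)=-\cos w\cdot P(w,\tfrac12-\sin w).
\]
The functions $1$, $w$, $\sin w$, $\cos w$, $w\cos w$ and $\sin w\cos w$ are linearly independent, so $P=Q=0$. Evaluating $v_q$ at the vertices of the simplex gives $q=0$.

(c) If $\nu=\frac12+\sin w$ with $|w|\le\frac1{20}$, then $nL_n\to\gamma\in(0,\infty)$ by Corollary~\ref{cor:one}(ii).
\end{ex}

\section{Conclusion}

Correlation does not affect the validity of the Kikuchi--Koriyama theorem, but it determines how much the theorem costs a large society. In the smooth binary model with finitely many classes, the per-capita cost has order $1$, $1/\sqrt{n\log n}$ or $1/n$, according to where profitable misreports can be distinguished from a change of state.

Some questions remain open. We have not determined the constants in cases (ii) and (iii) when (\ref{eq:strict}) fails. Apart from Corollary~\ref{cor:one}(ii), our upper bounds rely on finitely many classes, and we do not know whether other rates appear with a continuum of beliefs. With three or more alternatives, types on the same side of every pairwise comparison can still rank lotteries differently. This gives the designer a further instrument, which our analysis does not cover.

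\begin{thebibliography}{99}

\bibitem[Azrieli and Kim(2014)]{AK}
Azrieli, Y. and S. Kim (2014): ``Pareto efficiency and weighted majority rules,'' \emph{International Economic Review}, 55, 1067--1088.

\bibitem[B\"orgers and Postl(2009)]{BP}
B\"orgers, T. and P. Postl (2009): ``Efficient compromising,'' \emph{Journal of Economic Theory}, 144, 2057--2076.

\bibitem[Cr\'emer and McLean(1988)]{CM}
Cr\'emer, J. and R. McLean (1988): ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica}, 56, 1247--1257.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A. and O. Zeitouni (1998): \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer.

\bibitem[Ehlers et~al.(2020)]{EMMS}
Ehlers, L., D. Majumdar, D. Mishra, and A. Sen (2020): ``Continuity and incentive compatibility in cardinal mechanisms,'' \emph{Journal of Mathematical Economics}, 88, 31--41.

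\bibitem[Feddersen and Pesendorfer(1997)]{FP}
Feddersen, T. and W. Pesendorfer (1997): ``Voting behavior and information aggregation in elections with private information,'' \emph{Econometrica}, 65, 1029--1058.

\bibitem[Gerardi et~al.(2009)]{GMP}
Gerardi, D., R. McLean, and A. Postlewaite (2009): ``Aggregation of expert opinions,'' \emph{Games and Economic Behavior}, 65, 339--371.

\bibitem[Gill and Levit(1995)]{GL}
Gill, R. and B. Levit (1995): ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1, 59--79.

\bibitem[Kikuchi and Koriyama(2023)]{KK}
Kikuchi, K. and Y. Koriyama (2023): ``A general impossibility theorem on Pareto efficiency and Bayesian incentive compatibility,'' arXiv:2303.05968.

\bibitem[Ledyard and Palfrey(2002)]{LP}
Ledyard, J. and T. Palfrey (2002): ``The approximation of efficient public good mechanisms by simple voting schemes,'' \emph{Journal of Public Economics}, 83, 153--171.

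\bibitem[McLean and Postlewaite(2002)]{MP}
McLean, R. and A. Postlewaite (2002): ``Informational size and incentive compatibility,'' \emph{Econometrica}, 70, 2421--2453.

\bibitem[Mirrlees(1999)]{Mirrlees}
Mirrlees, J. (1999): ``The theory of moral hazard and unobservable behaviour: Part I,'' \emph{Review of Economic Studies}, 66, 3--21.

\bibitem[N\'u\~nez and Pivato(2019)]{NP}
N\'u\~nez, M. and M. Pivato (2019): ``Truth-revealing voting rules for large populations,'' \emph{Games and Economic Behavior}, 113, 285--305.

\bibitem[Prelec(2004)]{Prelec}
Prelec, D. (2004): ``A Bayesian truth serum for subjective data,'' \emph{Science}, 306, 462--466.

\bibitem[Rahman(2012)]{Rahman}
Rahman, D. (2012): ``But who will monitor the monitor?'' \emph{American Economic Review}, 102, 2767--2797.

\bibitem[Schmitz and Tr\"oger(2012)]{ST}
Schmitz, P. and T. Tr\"oger (2012): ``The (sub-)optimality of the majority rule,'' \emph{Games and Economic Behavior}, 74, 651--665.

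\bibitem[Sugaya and Wolitzky(2025)]{SW}
Sugaya, T. and A. Wolitzky (2025): ``Nonrecursive dynamic incentives: a rate of convergence approach,'' \emph{Theoretical Economics}.

\bibitem[Talagrand(1996)]{Talagrand}
Talagrand, M. (1996): ``How much are increasing sets positively correlated?'' \emph{Combinatorica}, 16, 243--258.

\end{thebibliography}

\end{document}
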